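\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rp}{\mathcal{R}_{\mathrm{prob}}}
\newcommand{\Rm}{\mathcal{R}_{\mathrm{mean}}}
\newcommand{\cost}{\operatorname{cost}}

\title{The Price of Early Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence sequence over arm indices has two jobs in best arm identification (BAI): it ends the experiment, and it rules out poor arms along the way. \citet{ck} build such a sequence for nonparametric bandits with contexts and optimize its sampling scheme for the first job. We determine how well any uniformly valid procedure can do both, in the limit of weak signals and small error levels. On every instance with heterogeneous treatment effects, a procedure that attains their optimal stopping time cannot eliminate a single arm until all but a vanishing fraction of the experiment has passed. We then find the exact worst-case trade-off. Suppose a procedure stops within a factor $c$ of the optimal time, and reaches every intermediate set size within a factor $r$ of the optimal time for that size. For guarantees in probability, the frontier is $r=c^2/(c-1)$ with $1<c\le2$. For guarantees in expectation, it is $(c,r)=((e^\lambda-1)/\lambda,\,e^\lambda/\lambda)$ with $0<\lambda\le1$. The best values of $r$ are therefore $4$ and $e$. One algorithm with exact error control attains every point on both frontiers, for any number of arms and with no model for the effect of contexts.
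\end{abstract}

\section{Introduction}\label{sec:intro}

A long experiment with many treatments is useful before it ends. Once a treatment is known not to be the best, its sponsor can stop manufacturing it or its engineers can stop maintaining it. If the budget runs out, the surviving treatments form a shortlist. How fast can this shortlist shrink? Does shrinking it early delay the final answer?

\citet{ck} provide a natural setting for these questions. From weighted doubly robust scores, they construct a decreasing sequence of sets $C_t$ that retains the best arm, and they stop when one arm is left. Their sampling scheme maximizes the smallest signal-to-noise ratio (SNR) among the suboptimal arms. Their sample complexity bounds concern only the time at which $C_t$ becomes a singleton. One would like to strengthen them to cover the whole path of $C_t$, so that each size is reached as early as possible.

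In this work, we show that this strengthening is impossible, and we compute how close one can get. The obstruction applies to all sampling schemes and all tests with uniform error control.

\paragraph{Contributions} We compare the time at which $m$ arms have been eliminated with the best time achievable by a procedure designed for that $m$ alone. Let $r$ be the largest of these ratios, and let $c$ be the ratio for the final stopping time.

\begin{itemize}
\item \textit{Optimal Stopping Forbids Early Elimination}: If the effect of the best arm relative to arm $a$ varies with the context, then every asymptotically optimal procedure keeps $a$ in $C_t$ until the end, to first order. This holds on each such instance, however poor arm $a$ is (Theorem~\ref{thm:rigid}).
\item \textit{Exact Lower Bounds}: We construct instances that exclude every pair $(c,r)$ outside two explicit regions, one for guarantees in probability and one for guarantees in expectation (Theorem~\ref{thm:lower}). For example, stopping within $10\%$ of the optimal time forces $r\ge12.1$ in the first sense and $r>6.4$ in the second.
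\item \textit{A Matching Algorithm}: Every pair inside these regions is attained on all instances at once (Theorem~\ref{thm:upper}). This requires a policy that changes during the experiment. The best fixed policy guarantees only $r=K-1$ with $K$ arms (Lemma~\ref{lem:static}).
\end{itemize}

\begin{center}
\begin{tabular}{lc}
\toprule
Method & Worst-case ratio $r$\\
\midrule
Any procedure with optimal stopping time ($K\ge3$) & $\infty$\\
Best fixed policy & $K-1$\\
Best procedure, in probability (supremum over $K$) & $4$\\
Best procedure, in expectation (supremum over $K$) & $e$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Outline} We discuss earlier work next. Section~\ref{sec:setup} defines the model and the benchmarks. Section~\ref{sec:lower} presents the lower bounds, Section~\ref{sec:upper} presents the algorithm, and Section~\ref{sec:conclusion} concludes. The appendix contains complete proofs.

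\subsection{Related Works}

\paragraph{Best Arm Identification.} \citet{gk} determine the optimal constant for BAI in exponential families, and \citet{ka} add contexts. Eliminating $m$ arms, for one fixed $m$, is a problem with several correct answers, of the kind treated by \citet{dk} and \citet{wy}. \citet{ds} characterize identification in very general models. Each of these results optimizes one stopping time. For arms compared with a known threshold, \citet{kano} and \citet{cmgk} analyze the successive times at which arms are labeled, and give nearly optimal guarantees for all of them together. Our lower bounds show that the situation differs when the evidence against an arm must come from its competitors.

\paragraph{Confidence Sets and Elimination.} Sets that contain the best population go back to \citet{gupta} and, sequentially, to \citet{he}; \citet{deheide} relates this tradition to BAI. Elimination algorithms \citep{emm} maintain such a set, and \citet{td} show that elimination can be added to adaptive sampling rules without worsening their sample complexity guarantees. Theorem~\ref{thm:rigid} concerns when those eliminations can occur. We know of no earlier lower bound on the joint behavior of the elimination times.

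\paragraph{Semiparametric Designs.} That precision is limited by the average of the assignment policies appears in \citet{armstrong} and \citet{ls}. Our change of measure uses the standard least favorable perturbations \citep{hahn}. Our tests bet on doubly robust scores, as in \citet{ws}.

\paragraph{Online Bidding.} In online bidding, a player pays for increasing bids until one reaches a hidden target. The optimal ratios are $4$ for deterministic and $e$ for randomized strategies \citep{ckny}. The curve $r=c^2/(c-1)$ arises when the player has a predicted target \citep{adjkr}. Randomized bidding with predictions is studied by \citet{as} and in later work, and our Lemma~\ref{lem:bids} is in the spirit of that literature. We claim neither curve as a new fact about bidding. Our contribution is to show that they are the exact limits of a statistical problem in which, unlike in bidding, data can be reused and partial evidence adds up. We prove every fact about bidding that we use.

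\section{Problem Formulation}\label{sec:setup}

\subsection{Modeling Assumptions}

We use the sampling model of \citet{ck}. In round $t$, a context $X_t\in\RR^d$ is drawn from $Q_X$, independently of the past. The learner draws an arm $A_t\in[K]$ from a policy $\pi_t(X_t,\cdot)$ determined by the history and a random seed, and observes $Y_t\sim Q_{Y|A_t,X_t}$. Let $\mathcal M$ be the set of all such laws $Q$ with outcomes in $[-1,1]$. The mean of arm $b$ is $\EE_{Q_X}[\EE_Q[Y\mid A=b,X]]$.

An \emph{instance} consists of a law $P_0\in\mathcal M$ and a vector $\mu\in\RR^K$. We write $g(x,b)$ and $v(x,b)$ for the conditional mean and variance of $Y$ under $P_0$, and $\Sigma$ for the covariance matrix of $(g(X,b))_{b\in[K]}$.

\begin{assumption}[Weak Signals]\label{as:weak}
Under $P_0$, all arms have the same mean and $|Y|\le1/2$. The data follow the law $P_\varepsilon$ obtained by adding $\varepsilon\mu(b)$ to every outcome of arm $b$, where $\varepsilon>0$ is small.
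\end{assumption}

\begin{assumption}[Nondegeneracy]\label{as:nondeg}
The vector $\mu$ has a unique maximizer $a^*$, and $v\ge v_0$ for some $v_0>0$.
\end{assumption}

Both assumptions are part of the definition of an instance. The learner knows none of $P_0$, $\mu$ and $\varepsilon$. We write $\delta_a=\mu(a^*)-\mu(a)$, and $e_b$ for the $b$-th unit vector. An arm $a\ne a^*$ is \emph{heterogeneous} if $g(X,a^*)-g(X,a)$ is not almost surely constant.

\subsection{Confidence Sequences over Arms}

A \emph{procedure} consists of a sampling scheme and a stopping time $\tau^a$ for each arm, at which that arm is eliminated. Thus $C_t=\{a:\tau^a>t\}$. Let $\tau_m$ be the first time at which at least $m$ arms are eliminated, so that $\tau_{K-1}$ is the BAI stopping time. For the analysis, sampling continues arbitrarily after this time.

\begin{definition}[$\alpha$-Validity]
A procedure is $\alpha$-valid if $Q(\tau^a<\infty)\le\alpha$ whenever $a$ is the unique best arm of $Q\in\mathcal M$.
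\end{definition}

We write $L=\log(1/\alpha)$ and measure time in units of $2L/\varepsilon^2$ rounds:
\[
s^a=\frac{\varepsilon^2\tau^a}{2L},\qquad s_m=\frac{\varepsilon^2\tau_m}{2L}.
\]

\begin{remark}[Asymptotic Error Control]
\citet{ck} require error control for each fixed law as a burn-in time $t_0$ grows. That requirement alone supports no lower bound beyond $t_0$, since sampling uniformly and keeping the empirical best arm at time $t_0$ satisfies it. Our lower bounds do cover its uniform version. They impose no relation between $\varepsilon$ and $\alpha$, and they use validity only at laws with conditional variances at least $v_0/2$. If the limit in $t_0$ is uniform over those laws, the error is eventually at most $2\alpha$, which changes $L$ by a constant.
\end{remark}

\subsection{Benchmarks}

An \emph{allocation} of length $|N|=t>0$ is a measurable function $N(x,b)\ge0$ with $\sum_bN(x,b)=t$ for every $x$. With the convention $0\cdot\infty=0$, define
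\[
V_b(N)=\EE\left[\frac{v(X,b)}{N(X,b)}\right],\qquad D(N)=\operatorname{diag}\big(V_b(N)\big)+\frac{\Sigma}{|N|},\qquad \|w\|_N^2=w^\top D(N)w .
\]
As in \citet{ck}, $\Delta(a)$ is the set of vectors $w$ with $w(a)=-1$ whose other entries are nonnegative and sum to one.

\begin{definition}[Certification]
An allocation $N$ \emph{certifies} arm $a$ if $w^\top\mu\ge\|w\|_N$ for some $w\in\Delta(a)$. For $m\le K-1$, let $T_m$ be the infimum of $|N|$ over allocations that certify at least $m$ arms. We write $T=T_{K-1}$.
\end{definition}

The best arm is never certified, certification is preserved when $N$ increases pointwise, and $0<T_m<\infty$. For a policy $\pi$, the allocation $t\pi$ certifies $a$ exactly when $t$ is at least the inverse square of the maximal SNR for $a$. Hence $T$ is, in our units, the sample complexity bound of \citet{ck} under their optimal policy and a consistent regression. Theorems~\ref{thm:schedule} and~\ref{thm:upper} confirm that each $T_m$ is the optimal time for $m$ eliminations taken alone.

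\begin{definition}[$(c,r)$-Efficiency]
Let $c,r\ge1$, and let $\overline{\lim}$ denote $\limsup_{\varepsilon\to0}\limsup_{\alpha\to0}$. A family of $\alpha$-valid procedures is \emph{$(c,r)$-efficient in mean} on an instance if, under $P_\varepsilon$,
\[
\overline{\lim}\ \EE[s_{K-1}]\le cT\qquad\text{and}\qquad\overline{\lim}\ \EE[s_m]\le rT_m\quad\text{for all }m\le K-1.
\]
It is \emph{$(c,r)$-efficient in probability} if, for every $\eta>0$,
\[
\overline{\lim}\ P_\varepsilon\big(s_{K-1}>cT+\eta\ \text{ or }\ s_m>rT_m+\eta\text{ for some }m\le K-1\big)=0 .
\]
\end{definition}

\section{Limits of Confidence Sequences}\label{sec:lower}

\subsection{From Procedures to Schedules}

A \emph{schedule} is a pointwise nondecreasing family of allocations $(N_t)_{t>0}$ with $|N_t|=t$. Our first result says that, on a typical run, one schedule accounts for all of the eliminations.

\begin{theorem}[Every Valid Procedure Follows a Schedule]\label{thm:schedule}
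Fix an instance, $R<\infty$ and $\eta>0$. There exist $\varepsilon_0,\alpha_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$, $\alpha\le\alpha_0$ and all $\alpha$-valid procedures. There is a random schedule, taking finitely many values, such that with $P_\varepsilon$-probability at least $1-\eta$,
\[
N_{s^a+\eta}\text{ certifies }a\qquad\text{for every arm $a$ with }s^a\le R .
\]
\end{theorem}

In particular, $s_m\ge T_m-\eta$ with probability at least $1-\eta$. The expected allocation would not serve here, because different runs may eliminate different arms first. The proof averages the policies conditionally on the rounded vector of all elimination times.

\subsection{Optimal Stopping and Early Elimination}

We first simplify the condition for stopping. The argument is the usual decomposition of the alternative into half-spaces \citep{gk}.

\begin{lemma}[Pairwise Weights Suffice for Stopping]\label{lem:pair}
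An allocation $N$ certifies every $a\ne a^*$ if and only if $\|e_{a^*}-e_a\|_N\le\delta_a$ for every $a\neq a^*$.
\end{lemma}

\begin{remark}[Role of the SNR Weights]
By Lemma~\ref{lem:pair}, optimizing over $\Delta(a)$ does not improve $T$. It can improve $T_1$ without bound. Up to a common scale factor, take $\mu=(2,1,0)$, $v=1$ and $g(X,\cdot)=(HX,-HX,0)$ for a random sign $X$. The weights $(\frac12,\frac12,-1)$ certify arm $3$ in time bounded in $H$, whereas every pairwise comparison needs $|N|\ge H^2/4$. Our lower bounds must therefore account for all weights.
\end{remark}

\begin{theorem}[Optimal Stopping Forbids Early Elimination]\label{thm:rigid}
For every instance there is a constant $C$ with the following property. Along any sequence of $\alpha$-valid procedures with $(\varepsilon,\alpha)\to(0,0)$, every heterogeneous arm $a$ satisfies
\[
T-s^a\le C\,(s_{K-1}-T)+o_P(1).
\]
In particular, if $s_{K-1}\to T$ in probability or $\EE[s_{K-1}]\to T$, then $s^a\to T$ in probability.
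\end{theorem}

The cause is the term $\Sigma/|N|$, which reflects uncertainty about the context distribution. It decreases only with elapsed time, whichever arms are pulled. An optimal allocation leaves no slack in any comparison, so each comparison needs the entire duration. Without contexts this obstruction is absent. A schedule can then complete the optimal allocation of the best arm first, and certify the other arms one at a time.

If all suboptimal arms are heterogeneous, an optimal procedure has $s_1\to T$. With three arms, shrinking the smaller gap sends $T$ to infinity while $T_1$ stays bounded. Thus $c=1$ is incompatible with every finite $r$.

\subsection{The Exact Trade-off}

Define the closed regions
\begin{align*}
\Rm&=\Big\{(c,r):\ c\ge\frac{e^\lambda-1}{\lambda},\ \ r\ge\frac{e^\lambda}{\lambda}\ \text{ for some }\lambda\in(0,1]\Big\},\\
\Rp&=\Big\{(c,r):\ c\ge y,\ \ r\ge\frac{y^2}{y-1}\ \text{ for some }y\in(1,2]\Big\}.
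\end{align*}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $c,r\ge1$.
\begin{itemize}
\item[(i)] If $(c,r)\notin\Rm$, there are $K$ and an instance with a constant context on which no family is $(c,r)$-efficient in mean.
\item[(ii)] If $(c,r)\notin\Rp$, there are $K$ and an instance with finitely many contexts on which no family is $(c,r)$-efficient in probability.
\end{itemize}
\end{theorem}

These bounds hold even for families designed for the given instance. The smallest values of $r$ occur at $(c,r)=(e-1,e)$ and $(2,4)$. As $c\downarrow1$, the required $r$ grows like $1/(2(c-1))$ and $1/(c-1)$, respectively.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:lower}]
For (i), we order the arms so that better arms are much noisier. Measuring arm $j$ for time $d_j$ rules out all arms below it, and $d_j$ grows with $j$. Time spent on a low arm is useless later. Evidence from several partly measured arms adds up, which yields a fractional bidding problem.

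For (ii), we use contexts to prevent this addition. The arms form groups, each exposed to its own large context factor, so that comparisons between groups are uninformative. Evidence from the best arm still helps every group. We show that this discount does not move the frontier.
\end{proof}

\section{Optimized Sampling for Early Elimination}\label{sec:upper}

\citet{ck} analyze sampling schemes that converge to a fixed policy. Such schemes correspond to schedules $N_t=t\pi$, which are far from either frontier when $K$ is large.

\begin{lemma}[Price of a Fixed Policy]\label{lem:static}
Let $t_m(\pi)$ be the infimum of the $t$ for which $t\pi$ certifies at least $m$ arms. The supremum of $\inf_\pi\max_m t_m(\pi)/T_m$ over $K$-armed instances equals $K-1$.
\end{lemma}

Our algorithm learns one design for each set size, and then runs a selection of these designs in increasing order of length.

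\subsection{Sampling via Bidding}

A \emph{plan} consists of a policy $\pi$ with $\inf\pi>0$, a regression function $f$ with values in $[-1,1]$, and a nonempty set $S$ of arms. For each $a\in S$, it also specifies weights $w^a\in\Delta(a)$ and a bet $0\le\gamma^a\le(\inf\pi)/8$. Its scores and log-payoffs are
\[
\phi(b)=f(X,b)+\frac{\mathbf 1[A=b]\,(Y-f(X,b))}{\pi(X,b)},\qquad W^a=\log\big(1+\gamma^a\,(w^a)^\top\phi\big).
\]
Since $|(w^a)^\top\phi|\le4/\inf\pi$, we have $|W^a|\le\log2$. The \emph{growth} of the plan is $\min_{a\in S}\EE[W^a]$, where $A\sim\pi(X,\cdot)$.

Fix a countable algebra generating the Borel sets of $\RR^d$. Enumerate the plans in which $\pi$ and $f$ are simple functions on this algebra and all numbers are rational. We call this list the \emph{library}.

A \emph{bid set} is a summable set $\mathcal B\subset(0,1]$ containing $1$. For $x\in(0,1]$, let $\cost(x)$ be the sum of the bids below $x$, plus the smallest bid that is at least $x$.

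\begin{lemma}[Bid Sets]\label{lem:bids}
For $(c,r)\in\Rp$, there is a bid set with $\cost(1)\le c$ and $\cost(x)\le rx$ for all $x$. For $(c,r)\in\Rm$, there is a random bid set satisfying these inequalities in expectation.
\end{lemma}

\begin{algorithm}[h]
\caption{Elimination by Bidding}\label{alg}
\begin{algorithmic}[1]
\State Sample arms uniformly for $n_0=\lceil\sqrt L\rceil$ rounds. For each of the first $n_0$ plans, estimate $\EE[W^a]$ by the sample mean of $K\pi(X,A)W^a$, and estimate growth by the minimum over $a\in S$.
\State For each $m\le K-1$, let plan $m$ maximize estimated growth among those with $|S|\ge m$. Let $\hat G_m$ be its estimate minus $2n_0^{-1/4}$.
\State If some plan $m$ does not exist or has $\hat G_m\le1/L$, go to line \ref{l:fallback}. Otherwise set $\hat T_m=1/\hat G_m$.
\State Draw $\mathcal B$. For each $\beta\in\mathcal B$, select the largest $m$ with $\hat T_m\le\beta\hat T_{K-1}$, if there is one.
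\State Run each selected plan $m$ once, in increasing order, for $\lceil L\hat T_m\rceil$ new rounds. After each such block, eliminate every $a\in S$ whose sum of $W^a$ over the block is at least $\log(K/\alpha)$.
\State While two or more arms remain, pull all $K$ arms in turn. After $k$ such passes, eliminate any arm whose average over these passes trails another's by more than $2\sqrt{2\log(4K^2k^2/\alpha)/k}$.\label{l:fallback}
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{theorem}[Attaining Both Frontiers]\label{thm:upper}
For every $K\ge2$ and $\alpha\in(0,1)$, Algorithm~\ref{alg} is $\alpha$-valid. With the bid sets of Lemma~\ref{lem:bids}, on every instance it is $(c,r)$-efficient in probability for $(c,r)\in\Rp$, and $(c,r)$-efficient in mean for $(c,r)\in\Rm$. If it instead selects only plans $m$ and $K-1$, then $\overline{\lim}\ \EE[s_m]\le T_m$.
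\end{theorem}

By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the regions $\Rp$ and $\Rm$ are exactly the guarantees available for all $K$ and all instances. For the stopping time alone, the almost-sure and expected bounds of \citet{ck} have the same constant. For the whole confidence sequence, guarantees on typical runs are strictly more expensive than guarantees in expectation.

\section{Conclusion and Future Directions}\label{sec:conclusion}

Under heterogeneous effects, an experimenter who wants intermediate conclusions must accept a later final answer. We have determined the worst-case exchange rate. A delay by a factor of $2$, or $e-1$ in expectation, already gives the best possible guarantee for all set sizes. Three questions remain.

\begin{itemize}
\item \textbf{Restricted Instances}: Our extremal examples have many arms and very unequal variances. We do not determine the frontiers for fixed $K$, for equal variances, or in probability without contexts.
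\item \textbf{Computation}: Algorithm~\ref{alg} shows what is statistically possible, but its search over plans is not practical. Unlike the method of \citet{ck}, it also uses a known bound on the outcomes.
\item \textbf{Moderate Error Levels}: Our constants are first-order limits as $\varepsilon,\alpha\to0$. At fixed $\alpha$, the cost of learning the designs is no longer negligible.
\end{itemize}

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\section*{Appendix}

\section{Notation}

\begin{tabular}{ll}
$P_\varepsilon,\ L$ & law with signal $\varepsilon\mu$, and $L=\log(1/\alpha)$\\
$s^a,\ s_m$ & normalized times to eliminate arm $a$ and to eliminate $m$ arms\\
$|N|,\ \|w\|_N$ & length of an allocation, and the norm $(w^\top D(N)w)^{1/2}$\\
$T_m,\ T$ & optimal normalized times for $m$ eliminations and for stopping\\
$c,\ r$ & ratios for the stopping time and for all set sizes
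\end{tabular}

\section{Proofs}

\subsection{Preliminary Lemma}

Both parts of Theorem~\ref{thm:lower} reduce to a deterministic statement. For $q>1$ and $n\ge2$, put $d_j=q^{j-n}$. Call a nonnegative array $(z_{m,j})_{m,j\in[n]}$ \emph{$(c,r)$-cheap} if it is nondecreasing in $m$ and its row costs $t_m=\sum_jd_jz_{m,j}$ satisfy $t_n\le c$ and $t_m\le rd_m$ for all $m$.

\begin{lemma}[Covering Arrays]\label{lem:array}
Let $c,r\ge1$.
\begin{itemize}
\item[(a)] If $(c,r)\notin\Rm$, there are $q,n$ such that no $(c,r)$-cheap array has $\sum_{j\ge m}z_{m,j}\ge1$ for all $m$.
\item[(b)] If $(c,r)\notin\Rp$, there are $q,n$ such that no $(c,r)$-cheap array has both $z_{n,n}\ge1$ and $z_{m,n}+\max_{m\le j<n}z_{m,j}\ge1$ for all $m<n$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of (a)]
The function $e^\lambda/\lambda$ decreases on $(0,1]$ and $c_\lambda=(e^\lambda-1)/\lambda$ increases. We can therefore choose $\bar r>r$ such that either $\bar r<e$, or $\bar r=e^\lambda/\lambda$ with $\lambda\in(0,1]$ and $c<c_\lambda$. Put $q=\bar r/r$, and suppose that such an array exists for every $n$.

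Let $\theta_m=\sum_{j<m}z_{j,j}$ and $\Theta=\theta_n$. Let $F$ be the continuous function with $F(0)=0$ and slope $d_j$ on $[\theta_j,\theta_{j+1}]$. In row $m$, we have $z_{m,j}\ge z_{j,j}$ for $j<m$. The entries with $j\ge m$ satisfy $z_{m,j}\le z_{j,j}$ and sum to at least one, and their cost is smallest when the lowest indices are filled first. Hence $t_m\ge F(\theta_m+1)$. For $\theta\in(\theta_j,\theta_{j+1})$ with $j<n$, this gives $F(\theta+1)\le t_{j+1}\le\bar rd_j$. Using also $z_{n,n}\ge1$, we obtain
\begin{equation}\label{eq:delay}
\bar rF'(\theta)\ge F(\theta+1)\ \text{ a.e.\ on }[0,\Theta],\qquad F(\Theta+s)=F(\Theta)+s\le c\ \text{ for }s\in[0,1].
\end{equation}
Integrating the first inequality over $[\theta-\frac12,\theta]$ yields
\begin{equation}\label{eq:half}
F(\theta+\tfrac12)\le2\bar rF(\theta)\qquad\text{for }\theta\in[\tfrac12,\Theta].
\end{equation}
Thus $\frac12\le F(\Theta+\frac12)\le(2\bar r)^{2\Theta}F(1)\le(2\bar r)^{2\Theta}rq^{1-n}$, and so $\Theta\to\infty$ as $n\to\infty$.

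\emph{Case $\bar r<e$.} We claim that $F(\theta+1)\ge(e/\bar r)^kF(\theta)$ on $[0,\Theta-k]$. This is clear for $k=0$. If it holds for $k$, then \eqref{eq:delay} gives $F'\ge xF$ on that interval, with $x=(e/\bar r)^k/\bar r$. So $F(\theta+1)\ge e^xF(\theta)\ge exF(\theta)$ on $[0,\Theta-k-1]$, which proves the claim. At $\theta=1$ and for large $n$, it contradicts $0<F(2)\le4\bar r^2F(1)$, which follows from \eqref{eq:half}.

\emph{Case $\bar r=e^\lambda/\lambda$.} Let $\tilde F(s)=e^{-\lambda s}F(\Theta+s)$ and $J(s)=\tilde F(s)-\lambda\int_s^{s+1}\tilde F$. By \eqref{eq:delay},
\[
J'(s)=e^{-\lambda s}\big(F'(\Theta+s)-F(\Theta+s+1)/\bar r\big)\ge0\ \text{ a.e.\ on }[-\Theta,0],
\]
and $J(0)=e^{-\lambda}(F(\Theta)+1-c_\lambda)\le-\zeta$, where $\zeta=e^{-\lambda}(c_\lambda-c)>0$. Since $\lambda\le1$, it follows that $\tilde F(s)\le\int_s^{s+1}\tilde F-\zeta$ on $[-\Theta,0]$. Let $M_k$ be the maximum of $\tilde F$ on $[-k,1-k]$. For integers $1\le k\le\Theta$ we get $M_k\le\max(M_k,M_{k-1})-\zeta$, and hence $M_k\le M_{k-1}-\zeta$. As $M_0\le c$ and $M_k\ge0$, this forces $\lfloor\Theta\rfloor\le c/\zeta$, a contradiction.
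\end{proof}

\begin{proof}[Proof of (b)]
Choose $\bar r>r$ such that either $\bar r<4$, or $\bar r=y^2/(y-1)$ with $c<y\le2$. Put $q=\bar r/r$, and suppose that such an array exists for every $n$.

Set $m_1=1$. While $m_k<n$, let $j_k\in[m_k,n)$ attain the maximum in row $m_k$, and set $m_{k+1}=j_k+1$. This ends with $m_{p+1}=n$. Define
\[
u_k=t_{m_k},\qquad\beta_k=d_{j_k},\qquad x_k=\min(1,z_{m_k,n}),\qquad S_k=\sum_{l\le k}\beta_l(1-x_l).
\]
The $j_k$ are distinct and the array is nondecreasing in $m$. So the $u_k$ are nondecreasing, and for $k\le p$,
\begin{equation}\label{eq:chain}
S_k+x_k\le u_k,\qquad u_{k+1}\le\bar r\beta_k,\qquad S_p+1\le u_{p+1}\le c .
\end{equation}
Since $\beta_k\le1$, the first inequality gives $u_k\ge S_{k-1}+\beta_k$. Hence $a_k=S_k/u_{k+1}$ lies in $[0,1)$ for $0\le k\le p$, and $u_k\le\bar r^kd_1$ for $k\le p+1$. By \eqref{eq:chain},
\[
S_k=a_{k-1}u_k+\beta_k(1-x_k)\ge a_{k-1}(S_k+x_k)+(1-x_k)u_{k+1}/\bar r .
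\]
Dividing by $u_{k+1}$, we find
\begin{equation}\label{eq:rec}
(1-a_{k-1})a_k\ge\frac1{\bar r}+x_k\Big(\frac{a_{k-1}}{u_{k+1}}-\frac1{\bar r}\Big).
\end{equation}
In particular, $a_k\ge\psi(a_{k-1})$ whenever $\bar ra_{k-1}\ge u_{k+1}$, where $\psi(a)=1/(\bar r(1-a))$.

Fix an integer $k_0$, and take $n$ so large that $\bar r^{k_0+1}d_1\le\frac12$. Then $p>k_0$, because $u_{p+1}\ge1$, and $u_k\le\frac12$ for $k\le k_0+1$. Since $x_1\le u_1\le\frac12$, \eqref{eq:rec} gives $\bar ra_1\ge\frac12$. By induction, $a_k\ge\psi(a_{k-1})\ge1/\bar r$ for $2\le k\le k_0$.

If $\bar r<4$, then $\psi(a)\ge4a/\bar r$ forces $a_{k_0}>1$ for large $k_0$, a contradiction. Otherwise, the iterates of the increasing map $\psi$ from $0$ increase to its smaller fixed point, $1-1/y=y/\bar r$. For large $k_0$ we thus have $a_{k_0}\ge\underline a$, where $\psi(\underline a)\ge\underline a>\max(c/\bar r,\,1-1/c)$. If $a_{k-1}\ge\underline a$, then $\bar ra_{k-1}>c\ge u_{k+1}$, so $a_k\ge\psi(\underline a)\ge\underline a$. Therefore $a_p>1-1/c$, contradicting the last part of \eqref{eq:chain}.
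\end{proof}

\subsection{Proof of Theorem~\ref{thm:schedule}}

Choose $h>0$ with $(1+h)(s+h+Kh)\le s+\eta$ for all $s\in[0,R]$. All constants below depend only on the instance, $R$ and $\eta$. Probabilities and expectations are under $P_\varepsilon$ unless indicated, and $u=2L/\varepsilon^2$.

\paragraph{Step 1: The Schedule} Let $t^a=h\lceil s^a/h\rceil$ if $s^a\le R$, and $t^a=\infty$ otherwise. The vector $(t^a)_{a\in[K]}$ partitions the sample space into at most $J=(R/h+3)^K$ cells. The cells of probability below $p=\eta/J$ have total probability at most $\eta$, and we assign them any schedule. On any other cell $E$, define
\[
M_t(x,b)=\frac1u\int_0^{ut}\EE\big[\pi_{\lceil s\rceil}(x,b)\mid E\big]\,ds,\qquad N_{(1+h)(t+Kh)}=(1+h)(M_t+h)\quad(t\ge0),
\]
with $N_t=t/K$ at earlier times. This is a schedule. Fix an arm $a$ with $t^a<\infty$ on $E$, and put $N=M_{t^a}+h$. By the choice of $h$, it suffices to show that $(1+h)N$ certifies $a$. Suppose that it does not.

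\paragraph{Step 2: An Alternative Law} We have $h\le N\le|N|\le R+\eta$. So $D=D(N)$ is finite and $D\succeq v_0I/(R+\eta)$. By assumption, $w^\top\mu<(1+h)^{-1/2}\|w\|_N$ on $\Delta(a)$. With $\rho=(1+h/2)^{-1/2}$, the minimax theorem for biaffine functions on compact convex sets gives
\[
\max_{\|z\|_N\le\rho}\ \min_{w\in\Delta(a)}w^\top(Dz-\mu)=\min_{w\in\Delta(a)}\big(\rho\|w\|_N-w^\top\mu\big)\ge c_0
\]
for a constant $c_0>0$. Let $z$ attain the maximum. Its entries are bounded by a constant, and coordinate $a$ of $\mu-Dz$ exceeds every other coordinate by at least $c_0$.

Write $\bar g(x,b)=g(x,b)-\EE g(X,b)$. Define $Q$ by the following densities with respect to $P_\varepsilon$, for the context and for the outcome given $(x,b)$:
\[
1-\varepsilon\,\frac{z^\top\bar g(x,\cdot)}{|N|},\qquad\qquad 1-\varepsilon\,\frac{z(b)\,\big(y-g(x,b)-\varepsilon\mu(b)\big)}{N(x,b)} .
\]
Both integrate to one and equal $1+O(\varepsilon)$ uniformly, so $Q\in\mathcal M$ for small $\varepsilon$. Up to a common constant, the arm means under $Q$ are $\varepsilon(\mu-Dz)+O(\varepsilon^2)$. Thus $a$ is the unique best arm of $Q$ for small $\varepsilon$.

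\paragraph{Step 3: Change of Measure} Let $n=\lfloor ut^a\rfloor$, and let $\Lambda$ be the log-likelihood ratio of $P_\varepsilon$ to $Q$ over the first $n$ rounds. Its increments are $O(\varepsilon)$. By Taylor expansion, the increment in round $i$ has mean, given the past,
\[
\frac{\varepsilon^2}2\left(\frac{z^\top\Sigma z}{|N|^2}+\sum_bz(b)^2\int\frac{\pi_i(x,b)\,v(x,b)}{N(x,b)^2}\,dP_X(x)\right)+O(\varepsilon^3),
\]
where $P_X$ is the context law. Sum over $i\le n$ and take the expectation given $E$. Since $n\le u|N|$ and $\sum_{i\le n}\EE[\pi_i\mid E]\le uN$, the result is at most $L(\|z\|_N^2+O(\varepsilon))\le L(\rho^2+O(\varepsilon))$.

The martingale part of $\Lambda$ has second moment $O(n\varepsilon^2)=O(L)$. By Cauchy--Schwarz, its mean given $E$ is $O(\sqrt{L/p})$. Finally, $E\subseteq\{\tau^a\le n\}$, so Jensen's inequality gives
\[
e^{-L}\ge Q(\tau^a\le n)=\EE\big[\mathbf 1[\tau^a\le n]\,e^{-\Lambda}\big]\ge p\,e^{-\EE[\Lambda\mid E]}\ge p\exp\big(-L(\rho^2+O(\varepsilon))-O(\sqrt L)\big).
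\]
As $\rho<1$, this is impossible once $\varepsilon$ and $\alpha$ are small. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}

Sufficiency holds because $e_{a^*}-e_a\in\Delta(a)$. Conversely, suppose $N$ certifies every suboptimal arm. Then $V_a(N)<\infty$ for $a\ne a^*$. Also $V_{a^*}(N)<\infty$, since weights certifying a second-best arm must be positive on $a^*$. So $D=D(N)$ is finite and positive definite.

If $\|e_{a^*}-e_a\|_N>\delta_a$, there is $z$ with $\|z\|_N<1$ and $(e_{a^*}-e_a)^\top(\mu-Dz)\le0$. Some $b\ne a^*$ then maximizes $\mu-Dz$. For every $w\in\Delta(b)$, we get $w^\top\mu\le w^\top Dz<\|w\|_N$. Hence $b$ is not certified, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

Fix a heterogeneous arm $a$. Let $M\le N$ be allocations such that $M$ certifies $a$ and $N$ certifies every suboptimal arm. Put $t=|N|$ and $\xi=t-T\ge0$. We first show that
\begin{equation}\label{eq:rigid}
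T-|M|\le C\xi .
\end{equation}
Constants depend only on the instance. By enlarging $C\ge1$, we may assume that $\xi$ is below a small constant and that $t\le2T$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $D(N)$. Let $u=e_{a^*}-e_a$ and $\zeta=\delta_a^2-\|u\|^2$. By Lemma~\ref{lem:pair}, $\zeta\in[0,\delta_a^2]$ and $V_a(N)\le\delta_a^2$.

\paragraph{Step 1: There Is Little Slack} Form $N'$ by moving a fraction $\theta=\zeta/(2\delta_a^2)\le\frac12$ of $N(x,a)$ to arm $a^*$, for every $x$. This increases $V_a$ by at most $2\theta\delta_a^2=\zeta$. Jensen's inequality gives $\EE N(X,a)\ge v_0/\delta_a^2$, so $V_{a^*}$ decreases by
\[
\EE\left[\frac{v(X,a^*)\,\theta N(X,a)}{N(X,a^*)\,N'(X,a^*)}\right]\ge\frac{\theta v_0^2}{t^2\delta_a^2}.
\]
Hence $\|e_{a^*}-e_b\|_{N'}^2\le(1-c_1\zeta)\delta_b^2$ for all $b\ne a^*$, with a constant $c_1>0$. The allocation $(1-c_1\zeta)N'$ therefore certifies every suboptimal arm. Thus $T\le(1-c_1\zeta)t$, and $\zeta=O(\xi)$.

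\paragraph{Step 2: Early Certification Needs Slack} Let $w\in\Delta(a)$ certify $a$ under $M$. Since $M\le N$,
\[
(w^\top\mu)^2\ge\|w\|^2+\chi,\qquad\text{where }\chi=\Big(\frac1{|M|}-\frac1t\Big)w^\top\Sigma w\ge0 .
\]
Put $z=u-w=\sum_{b\ne a}w(b)(e_{a^*}-e_b)$. By Lemma~\ref{lem:pair} and the triangle inequality, $z^\top\mu\ge\|z\|$. Expanding $\delta_a^2=(w^\top\mu+z^\top\mu)^2$ and $\|u\|^2=\|w+z\|^2$ gives
\[
\zeta\ge\chi+2\big(\|w\|\|z\|-\langle w,z\rangle\big).
\]
If $z\ne0$, let $\varphi$ be the angle between $w$ and $z$. Since $w(a)=-1$ and $z(a)=0$, the squared distance from $w$ to the line through $z$ satisfies $\|w\|^2\sin^2\varphi\ge V_a(N)\ge v_0/t$. Also $\|w\|\le w^\top\mu\le\delta_a$ and $2(1-\cos\varphi)\ge\sin^2\varphi$. So, whether or not $z=0$,
\[
\zeta\ge\chi+\frac{v_0}{t\delta_a}\|z\| .
\]
By Step 1, both $\chi$ and $\|z\|$ are $O(\xi)$. Heterogeneity means $u^\top\Sigma u>0$, while $z^\top\Sigma z\le t\|z\|^2=O(\xi^2)$. For small $\xi$ we thus have $w^\top\Sigma w\ge u^\top\Sigma u/4$. It follows that $1/|M|\le1/T+O(\xi)$, which proves \eqref{eq:rigid}.

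\paragraph{Step 3: Procedures} The claimed inequality is trivial when $s_{K-1}>2T$. Otherwise, apply Theorem~\ref{thm:schedule} with $R=2T$. On its event, the arms eliminated by time $s_{K-1}$ are certified, so they are exactly the suboptimal arms. Now \eqref{eq:rigid}, with $M=N_{s^a+\eta}$ and $N=N_{s_{K-1}+\eta}$, gives $T-s^a\le C(s_{K-1}-T)+(C+1)\eta$. Since $\eta$ is arbitrary, the first claim follows.

For the second, $s^a\le s_{K-1}$ unless $a^*$ is eliminated, which has probability at most $\alpha$. Moreover, $s_{K-1}\ge T-o_P(1)$ by Theorem~\ref{thm:schedule}. Hence $\EE[(T-s_{K-1})_+]\to0$, and $\EE[s_{K-1}]\to T$ implies $s_{K-1}\to T$ in probability. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In both constructions, $v(x,b)=v(b)$, and under $P_0$ the outcome is $g(X,b)\pm\sqrt{v(b)}$ with a fair sign. Multiplying $\mu$ and the outcomes by a common constant does not affect certification. We may therefore ignore the bound $|Y|\le\frac12$.

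\paragraph{Part (i)} Choose $\kappa>1$ with $(\kappa^2c,\kappa^2r)\notin\Rm$, and take $q,n$ from Lemma~\ref{lem:array}(a) for this pair. The context is constant and $g=0$. The arms are $0,\dots,n$, with
\begin{equation}\label{eq:ladder}
\mu(j)=H^j,\qquad v(j)=d_jH^{2j},\qquad d_j=q^{j-n}.
\end{equation}
Give arm $m$ an allocation slightly above $d_m$, and every other arm a small positive allocation. For large $H$, the weights $e_m-e_j$ certify every $j<m$. Fix $H>1$ so large that $T_m\le\kappa d_m$ for all $m\in[n]$.

If $N$ certifies $m$ arms, one of them has index at least $m-1$. By Cauchy--Schwarz, its weights satisfy
\[
0<\|w\|_N\le w^\top\mu\le\sum_{j\ge m}w(j)_+H^j\le\|w\|_N\Big(\sum_{j\ge m}N(j)/d_j\Big)^{1/2}.
\]
Consequently,
\begin{equation}\label{eq:cover}
\sum_{j\ge m}N(j)/d_j\ge1\qquad\text{whenever $N$ certifies at least $m$ arms.}
\end{equation}

Suppose a family is $(c,r)$-efficient in mean. Given $R$ and $\eta$, choose $\varepsilon,\alpha$ such that Theorem~\ref{thm:schedule} applies, $\EE[s_n]\le\kappa c+\eta$, and $\EE[s_m]\le\kappa rd_m+\eta$ for all $m$. Let $E$ be the event that the theorem's conclusion holds and $s_n\le R$. By Markov's inequality, $P_\varepsilon(E)\ge1-\eta-(\kappa c+\eta)/R$. Define
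\[
z_{m,j}=\EE\big[N_{s_m+\eta}(j)\mid E\big]/d_j .
\]
This array is nondecreasing in $m$, and $\sum_{j\ge m}z_{m,j}\ge1$ by \eqref{eq:cover}. Row $m$ costs at most $\EE[s_m]/P_\varepsilon(E)+\eta$. For large $R$ and small $\eta$, the array is $(\kappa^2c,\kappa^2r)$-cheap, contradicting Lemma~\ref{lem:array}(a).

\paragraph{Part (ii)} Choose $\kappa>1$ with $(\kappa^3c,\kappa^3r)\notin\Rp$, and take $q,n$ from Lemma~\ref{lem:array}(b) for this pair. Let $X$ be uniform on $\{-1,1\}^{n-1}$, identified with a finite subset of $\RR^d$. For each $j<n$, group $j$ has one leader $\ell_j$ and $2^j$ followers. There is one further arm $\ell_n=a^*$. The parameters are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Arm & $\mu$ & $v$ & $g(x,\cdot)$\\
\midrule
Follower in group $j$ & $0$ & $1/H$ & $Hx_j$\\
Leader $\ell_j$, $j<n$ & $1$ & $d_j$ & $Hx_j$\\
Best arm $\ell_n$ & $H^2$ & $H^4$ & $0$\\
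\bottomrule
\end{tabular}
\end{center}
Put $k_j=2^j$ for $j<n$, and $k_n=K-1$. Give $\ell_j$ a constant allocation slightly above $d_j$, and every other arm a small positive one. For large $H$, the weights $e_{\ell_j}-e_a$ certify all followers in group $j$ if $j<n$, and all suboptimal arms if $j=n$. Let $R=\kappa c+1$. Fix $H>1$ so large that $T_{k_j}\le\kappa d_j$ for all $j$ and $n(R+1)/H^2\le1-1/\kappa$.

Suppose $|N|\le R+1$, and write $\bar z_j=\EE N(X,\ell_j)/d_j$. Let $w$ certify an arm $a$ in group $j$, and let $\omega_i\ge0$ be its total weight on group $i\ne j$. Jensen's inequality and the independence of the coordinates of $X$ give
\[
\|w\|_N^2\ge\frac{w(\ell_n)^2H^4}{\bar z_n}+\frac{w(\ell_j)^2}{\bar z_j}+\frac{H^2}{R+1}\sum_{i\ne j}\omega_i^2 .
\]
If $a$ is a leader, then $w^\top\mu\le w(\ell_n)H^2$, which forces $\bar z_n\ge1$. If $a$ is a follower, then $w^\top\mu\le w(\ell_n)H^2+w(\ell_j)+\sum_{i\ne j}\omega_i$. By Cauchy--Schwarz, this forces $\bar z_n+\bar z_j+n(R+1)/H^2\ge1$, and so $\bar z_n+\bar z_j\ge1/\kappa$.

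The groups below $m$ contain only $2^m-2$ followers. Therefore, if $N$ certifies at least $k_m$ arms, then
\begin{equation}\label{eq:max}
\bar z_n+\max_{m\le j<n}\bar z_j\ge1/\kappa\quad\text{for }m<n,\qquad\qquad\bar z_n\ge1\quad\text{for }m=n .
\end{equation}

Suppose a family is $(c,r)$-efficient in probability, and let $\eta<\frac12$. For suitable $\varepsilon,\alpha$, there is a run on which the conclusion of Theorem~\ref{thm:schedule} holds, $s_{K-1}\le\kappa c+\eta\le R$, and $s_{k_m}\le\kappa rd_m+\eta$ for all $m$. Fix this run and its schedule. Let $z_{m,j}$ be $\kappa\bar z_j$, evaluated at the allocation $N_{s_{k_m}+\eta}$.

By \eqref{eq:max}, this array satisfies the covering conditions of Lemma~\ref{lem:array}(b). It is nondecreasing in $m$, and row $m$ costs at most $\kappa(s_{k_m}+\eta)$. For small $\eta$ it is $(\kappa^3c,\kappa^3r)$-cheap, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:static}}

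Let $n=K-1$. For each $m$, take a policy $\pi^m$ with $t_m(\pi^m)$ arbitrarily close to $T_m$, and let $\pi$ be their average. Since $nt\pi\ge t\pi^m$, we have $t_m(\pi)\le n\,t_m(\pi^m)$. This proves the upper bound.

For the lower bound, use instance \eqref{eq:ladder} with arbitrary $q,\kappa>1$, and with $H$ so large that $T_m\le\kappa d_m$. If $t_m(\pi)<rT_m$ for all $m$, then \eqref{eq:cover} gives $1\le\kappa r(\pi(m)+1/q)$ for each $m\in[n]$. Summing yields $n\le\kappa r(1+n/q)$. Let $q\to\infty$ and $\kappa\downarrow1$. \qed

\subsection{Proof of Lemma~\ref{lem:bids}}

It suffices to treat points on the two curves. For $c=y$, take $\mathcal B=\{(1-1/y)^k:k\ge0\}$. The bids up to any given bid $\beta$ sum to $y\beta$. The smallest bid at least $x$ is at most $xy/(y-1)$. So $\cost(1)=y$ and $\cost(x)\le xy^2/(y-1)$.

Now let $c=(e^\lambda-1)/\lambda$ and $r=e^\lambda/\lambda$. Set $F(\theta)=c-1+\theta$ on $[0,1]$. Extend $F$ continuously to $\theta<0$, one unit interval at a time, by $F'(\theta)=F(\theta+1)/r$. Put $\tilde F(\theta)=e^{-\lambda\theta}F(\theta)$. The computation of $J$ in the proof of Lemma~\ref{lem:array}(a) now gives $J'=0$ and $J(0)=0$. That is,
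\[
\tilde F(\theta)=\lambda\int_\theta^{\theta+1}\tilde F\qquad\text{for all }\theta\le0 .
\]
This identity would fail at the largest zero of $\tilde F$, so $F>0$ everywhere. Hence $F$ is increasing. Its limit at $-\infty$ is zero, since otherwise $F'$ would be bounded away from zero and $F$ would become negative.

Let $B=F'$ on $(-\infty,0)$ and $B=1$ on $[0,1)$. Then $B$ is right-continuous, and it increases strictly on $(-\infty,0)$ from $0$ to $c/r<1$. Take $\mathcal B=\{B(U-k):k\ge0\}$ with $U$ uniform on $[0,1)$. This set is summable, because the bids with $k\ge2$ sum to at most $F(0)$.

For $x\in(0,1]$, let $\theta=\min\{s:B(s)\ge x\}\le0$. The bids counted in $\cost(x)$ are those with $U-k<\theta+1$. Therefore
\[
\EE\cost(x)=\int_{-\infty}^{\theta+1}B=F(\theta+1)=rB(\theta-)\le rx .
\]
For $x=1$ we have $\theta=0$, and the expected cost is $F(1)=c$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

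\paragraph{Error Control} Let $a$ be the best arm of $Q\in\mathcal M$. The scores are unbiased for the arm means, so $\EE_Q[e^{W^a}]\le1$ in every round of a block that tests $a$. By Markov's inequality, each of the at most $K-1$ blocks eliminates $a$ with probability at most $\alpha/K$. By Hoeffding's inequality, line~\ref{l:fallback} does so with probability at most $K\sum_{k\ge1}\alpha/(2K^2k^2)\le\alpha/K$.

\paragraph{Growth of the Best Plans} Let $G_m$ be the supremum of the growth under $P_\varepsilon$ over library plans with $|S|\ge m$. We claim that
\begin{equation}\label{eq:growth}
\liminf_{\varepsilon\to0}\ 2G_m/\varepsilon^2\ge1/T_m .
\end{equation}
Fix $t>T_m$. By adding a constant to a nearly optimal allocation, we find a policy $\pi$ with $\inf\pi>0$ such that $t\pi$ certifies a set $S$ of $m$ arms, with weights $w^a$. Take $f=g$ and $\gamma^a=\varepsilon(w^a)^\top\mu/\|w^a\|_\pi^2$. The bounded variable $(w^a)^\top\phi$ has mean $\varepsilon(w^a)^\top\mu$ and second moment $\|w^a\|_\pi^2+O(\varepsilon)$. Since $\|w^a\|_\pi^2=t\|w^a\|_{t\pi}^2$,
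\[
\EE[W^a]=\frac{\varepsilon^2((w^a)^\top\mu)^2}{2\|w^a\|_\pi^2}+O(\varepsilon^3)\ge\frac{\varepsilon^2}{2t}-O(\varepsilon^3).
\]
For fixed small $\varepsilon$, library plans approximate this plan, with $\pi$ and $f$ converging in probability and with policies bounded below by $(\inf\pi)/2$. Their growths converge by bounded convergence. This proves \eqref{eq:growth}.

\paragraph{The Pilot and the Blocks} Fix $\varepsilon$ small enough that all $G_m>0$, and let $\alpha\to0$. The pilot averages are unbiased and their terms are bounded by $K$. By Hoeffding's inequality, all of them are within $n_0^{-1/4}$ of their means on an event $E$ with
\[
P_\varepsilon(E^c)\le2Kn_0\exp\big(-\sqrt{n_0}/(2K^2)\big)=o(L^{-2}).
\]
On $E$, we have $\hat G_m\to G_m$ uniformly, and the growth of plan $m$ is at least $\hat G_m+n_0^{-1/4}$. Its block has length $\ell=\lceil L/\hat G_m\rceil\ge L$. For each $a\in S$, the block sum of $W^a$ has mean at least $L+\ell n_0^{-1/4}$ and variance at most $\ell$. Since $\ell n_0^{-1/2}\to\infty$, Chebyshev's inequality shows that, with probability $1-o(1)$, every block eliminates its entire set $S$. Plan $K-1$ is selected because $1\in\mathcal B$, so line~\ref{l:fallback} then draws no samples.

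\paragraph{Elimination Times} The $\hat T_m$ are nondecreasing in $m$. Put $x_m=\hat T_m/\hat T_{K-1}$. The smallest bid at least $x_m$ selects a plan of index at least $m$. A plan selected by bid $\beta$ lasts at most $\beta L\hat T_{K-1}+1$ rounds. So, when $E$ holds and all blocks succeed,
\begin{equation}\label{eq:time}
\tau_m\le n_0+K+L\,\hat T_{K-1}\cost(x_m).
\end{equation}
With the deterministic bid set of Lemma~\ref{lem:bids}, the right side is at most $L(r/G_m+o(1))$, and at most $L(c/G_{K-1}+o(1))$ for $m=K-1$. Together with \eqref{eq:growth}, this proves efficiency in probability.

The random bid set is independent of the pilot, so the same bounds hold for the expectation of the right side of \eqref{eq:time} on $E$. It remains to bound the contribution of failures. The blocks last at most $K(L^2+1)$ rounds in all cases, and $O(L)$ rounds on $E$. Their contribution on failure is therefore $o(L)$.

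In line~\ref{l:fallback}, the threshold falls below half of the smallest gap after $O(L)$ passes. From then on, Hoeffding's inequality bounds the probability of continuing past pass $k$ by a quantity exponentially small in $k$. Given the past, this line thus takes $O(L)$ rounds in expectation. It is needed with probability $o(1)$, so it also contributes $o(L)$. This proves efficiency in mean.

Finally, if only plans $m$ and $K-1$ are selected, then \eqref{eq:time} is replaced by $\tau_m\le n_0+1+L\hat T_m$. The same argument gives $\overline{\lim}\ \EE[s_m]\le T_m$. \qed

\end{document}
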